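# Bandwidth Choice for Density Derivatives with Rough Kernels

Claude

*Autonomous unpublished manuscript*

SUMMARY

A thresholded form of least squares cross-validation is proposed for kernel estimation of the $k$th derivative of a density, $k\geq1$. For symmetric non-negative kernels with light tails and slightly more than $k$ square integrable derivatives, it is asymptotically optimal among all bandwidths, uniformly over all densities with a square integrable $k$th derivative. The relative excess error is bounded at an explicit rate determined by the kernel. For kernels proportional to $(1-x^2)_+^{k+\mu}$, with $-\frac12<\mu<k-\frac12$, this rate is $(n^{-1/(2k+5)}\log n)^{(k+\mu+1)/(4k+1)}$, and no bandwidth selector has a worst case of smaller order.

*Keywords*: CROSS-VALIDATION; DENSITY DERIVATIVES; KERNEL ESTIMATORS; MINIMAX RATES; ORACLE INEQUALITIES

## 1. INTRODUCTION

Kernel estimates of the derivatives of a density are used to locate modes and inflection points and to estimate scores. An estimate of the $k$th derivative requires a kernel with $k$ derivatives. The asymptotically most efficient kernels, found by Gasser *et al.* (1985), have little more smoothness than that.

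The accuracy of the estimate is governed by the bandwidth. For the density itself, the least squares cross-validation of Rudemo (1982) and Bowman (1984) is asymptotically optimal; see Hall (1983), Stone (1984) and Nolan and Pollard (1987). Härdle, Marron and Wand (1990), referred to here as HMW, extended the method and its optimality to derivatives. They required $2k$ bounded derivatives of the kernel, $2k+2$ of the density, and a finite set of bandwidths in a restricted range. The first condition excludes the efficient kernels whenever $k\geq2$.

Later work on derivatives has concentrated on rates of convergence at a fixed smooth density; see Jones (1992), Wu (1997) and Chacón and Duong (2013). Oracle inequalities with leading constant close to 1 are known for $k=0$, with remainders that depend on a bound for the density (Lerasle *et al.*, 2016; Lacour *et al.*, 2017). They are also known for finite families of estimators in Gaussian inverse problems (Cavalier *et al.*, 2002). Hall and Marron (1991) gave lower bounds for bandwidth selection in terms of the smoothness of the density.

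This paper shows that a modified criterion needs only about $k$ derivatives of the kernel and of the density, and no restriction on the bandwidth. Its optimality is uniform over all densities for which the error is finite. A rough kernel does have a price, and for the rough members of the usual polynomial family we find its exact order. As far as we know, this dependence of the best attainable rate on the smoothness of the kernel is new.

Section 2 defines the method, and Section 3 works out the rate for standard kernels. Upper and lower bounds are stated in Section 4 and proved in Section 5.

## 2. THRESHOLDED CROSS-VALIDATION

Fix $k\geq1$ and put $p=2k+1$. Let $X_1,\dots,X_n$ be a random sample from a density $f$, and let $K$ be a symmetric probability density with characteristic function $\kappa$. The estimator and its error criteria are

$$\hat f_h^{(k)}(x)=n^{-1}h^{-k-1}\sum_{i=1}^nK^{(k)}\{(x-X_i)/h\},$$

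$$d_{\rm I}(h)=\int(\hat f_h^{(k)}-f^{(k)})^2,\qquad d_{\rm M}(h)=E\,d_{\rm I}(h).$$

We allow $h=\infty$, for which the estimator is 0. The criterion ${\rm CV}_k$ of HMW is

$$\int(\hat f_h^{(k)})^2-\frac{2}{n(n-1)h^{p}}\sum_{i\ne j}L\{(X_i-X_j)/h\},\tag{1}$$

with $L=(-1)^kK^{(2k)}$. The Fourier transform of this $L$ is $s^{2k}\kappa(s)$, which for a rough kernel is not square integrable and may even be unbounded.

The remedy is to discard from $L$ the frequencies at which $|\kappa|$ is below a threshold $\tau$. Whatever $f$ may be, this changes the mean of the criterion by at most a multiple of $\tau$ times the integrated squared bias. The noise which remains is governed by

$$N(\tau)=\Bigl\{\int_{|\kappa(s)|>\tau}s^{4k}\kappa(s)^2\,ds\Bigr\}^{1/2}.$$

To balance the two effects, define

$$q_n=n^{-1/(2k+5)},\qquad\delta_n=(q_n\log n)^{1/2},\qquad\epsilon_n=\min\{\tau>0:\delta_nN(\tau)\le\tau\}.\tag{2}$$

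The function $N$ is finite, non-increasing and right continuous, and is positive for $\tau<1$. Hence the minimum exists, and $\epsilon_n\to0$. Now put

$$\ell(s)=\kappa(s)\min\{1,(|\kappa(s)|/\epsilon_n-1)_+\},\qquad L(z)=\frac1{2\pi}\int s^{2k}\ell(s)\cos(sz)\,ds.$$

Let ${\rm TCV}(h)$ be expression (1) with this $L$, and let $\hat h$ be a measurable minimizer of TCV over $(0,\infty]$. The estimator itself is unchanged, and the threshold depends only on $K$, $k$ and $n$.

The idea of removing high frequencies from a cross-validation function is due to Chiu (1991) and, for derivatives, Wu (1997). The smoothed cross-validation of Hall *et al.* (1992) has a similar effect. Those methods use a cut-off or a pilot bandwidth to exploit extra smoothness of $f$, whereas the threshold here is read from the kernel.

## 3. EXAMPLES

If $K^{(2k)}$ is square integrable, then $N$ is bounded and $\epsilon_n\asymp\delta_n$. This covers the normal kernel and the kernels allowed by HMW.

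Next consider

$$K(x)\propto(1-x^2)_+^{k+\mu},\qquad\mu>-\tfrac12,\tag{3}$$

where the restriction on $\mu$ is exactly what makes $K^{(k)}$ square integrable. For integer $\mu$ the functions $K^{(k)}$ are kernels of Müller (1984). The cases $\mu=0$ and $\mu=1$ are the minimum variance and optimal kernels of Gasser *et al.* (1985).

Put $\beta=k+\mu+1$. Then $\kappa(s)$ is a multiple of $s^{1/2-\beta}J_{\beta-1/2}(s)$. The standard expansion of Bessel functions gives, for some $b>0$ and every $j\geq0$,

$$\kappa^{(j)}(s)=bs^{-\beta}\{\cos(s-\beta\pi/2+j\pi/2)+O(1/s)\},\qquad s\to\infty.\tag{4}$$

Thus $|\kappa(s)|=O(s^{-\beta})$, while $\kappa(s)\geq bs^{-\beta}/2$ on a fixed fraction of each distant period. It follows that, as $\tau\to0$,

$$N(\tau)^2\asymp\int s^{4k}\{\kappa(s)-\tau\}_+^2\,ds\asymp\int_1^{\tau^{-1/\beta}}s^{4k-2\beta}\,ds.\tag{5}$$

Hence, for $\mu\ne k-\frac12$,

$$\epsilon_n\asymp(q_n\log n)^{\min\{\beta/(4k+1),\,1/2\}},$$

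and $\epsilon_n\asymp q_n^{1/2}\log n$ for $\mu=k-\frac12$. Table 1 lists some exponents. Its first entry is for the Epanechnikov kernel.

TABLE 1
*Exponent of $q_n\log n$ in $\epsilon_n$ for the kernels (3)*

| $k$ | $\mu=0$ | $\mu=1$ | $\mu=2$ | $\mu=3$ |
|---|---|---|---|---|
| 1 | 2/5 | 1/2 | 1/2 | 1/2 |
| 2 | 1/3 | 4/9 | 1/2 | 1/2 |
| 3 | 4/13 | 5/13 | 6/13 | 1/2 |

## 4. THEORETICAL RESULTS

Assume throughout that $K$ is a symmetric probability density such that, for some $\eta>0$,

$$\int|s|^{2k+\eta}\kappa(s)^2\,ds<\infty,\qquad\int x^2\{K(x)+K^{(k)}(x)^2\}\,dx<\infty.\tag{6}$$

The first condition with $\eta=0$ is necessary for the error to be finite. The second is automatic if $K$ has compact support. The normal kernel, the kernels of HMW and all the kernels (3) satisfy both.

Let $\mathcal F_k$ be the set of all densities with a square integrable $k$th weak derivative. No bound is imposed on any norm. Unless otherwise stated, infima are over $h\in(0,\infty]$.

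*Theorem 1.* For each $D>0$ there are constants $C$ and $n_0$, depending only on $K$, $k$ and $D$, such that the following hold for all $n\geq n_0$ and all $f\in\mathcal F_k$.

(a) With probability at least $1-n^{-D}$,

$$d_{\rm I}(\hat h)\le(1+C\epsilon_n)\inf d_{\rm I}\qquad\text{and}\qquad d_{\rm M}(\hat h)\le(1+C\epsilon_n)\inf d_{\rm M}.$$

(b) $E\,d_{\rm I}(\hat h)\le(1+C\epsilon_n)\inf d_{\rm M}$.

In particular, $d_{\rm I}(\hat h)/\inf d_{\rm I}=1+O(\epsilon_n)$ almost surely, for every $f\in\mathcal F_k$. When the bias is regular, the bandwidth itself is also close to any minimizer $h^*$ of $d_{\rm I}$.

*Theorem 2.* Let $f\in\mathcal F_k$ have integrated squared bias asymptotic to $b_fh^\gamma$ as $h\to0$, for some $b_f,\gamma>0$. Then $\hat h/h^*\to1$ almost surely.

By dominated convergence, the hypothesis holds with $\gamma=4$ if $f^{(k+2)}$ is square integrable. It holds with $\gamma=1$ for the Laplace density and $k=1$.

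For smooth kernels the threshold can be omitted.

*Theorem 3.* Suppose that $K^{(2k)}$ is bounded and integrable, so that $\epsilon_n\asymp\delta_n$.

(a) Let $H_n$ be any non-random set of at most $n^\rho$ positive numbers. Theorem 1(a) holds for the minimizer of ${\rm CV}_k$ over $H_n$, with infima over $H_n$ and constants depending also on $\rho$.

(b) If in addition $zK^{(2k)}(z)$ and $zK^{(2k+1)}(z)$ are bounded, theorems 1 and 2 hold for the minimizer of ${\rm CV}_k$ over $(0,\infty]$.

The slower rates in Table 1 are unavoidable. Call any measurable function of the sample with values in $(0,\infty]$ a *selector*.

*Theorem 4.* Let $K$ be given by (3), with $-\frac12<\mu<k-\frac12$. There is a $c>0$ such that, for all large $n$ and every selector $\tilde h$, some $f\in\mathcal F_k$ has the following properties.

(a) With probability at least $1-n^{-c}$,

$$d_{\rm I}(\tilde h)\geq(1+c\epsilon_n)\inf d_{\rm I}\qquad\text{and}\qquad d_{\rm M}(\tilde h)\geq(1+c\epsilon_n)\inf d_{\rm M}.$$

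(b) $E\,d_{\rm I}(\tilde h)\geq(1+c\epsilon_n)\inf d_{\rm M}$.

For these kernels, theorems 1 and 4 give the minimax rate exactly, including the logarithm:

$$\inf_{\tilde h}\sup_{f\in\mathcal F_k}\frac{E\,d_{\rm I}(\tilde h)}{\inf d_{\rm M}}-1\asymp\bigl(n^{-1/(2k+5)}\log n\bigr)^{(k+\mu+1)/(4k+1)}.$$

A weaker lower bound holds much more generally. Let $\epsilon_n(\alpha)$ be defined by (2) with $\alpha$ in place of $\log n$.

*Theorem 5.* Suppose that $\int x^4K<\infty$, that $\liminf_{s\to\infty}s^{p}\kappa(s)\le0$, and that $N(\tau)^2=O\{\int s^{4k}(\kappa-\tau)_+^2\}$ as $\tau\to0$. There is a $c>0$ such that, for all large $n$, all $\alpha\in[1,\log n]$ and every selector $\tilde h$,

$$\sup_{f\in\mathcal F_k}P\bigl[d_{\rm M}(\tilde h)\geq\{1+c\epsilon_n(\alpha)\}\inf d_{\rm M}\bigr]\geq e^{-\alpha}/4.$$

*Remark 1.* Theorem 5 applies to the normal kernel and, by (4) and (5), to all the kernels (3). It also applies to the kernels of HMW. For these, both sides of the third condition have finite positive limits. The second condition holds because $\int s^{2k}\kappa(s)\exp(-s^2/T^2)\,ds\le2\pi\sup|K^{(2k)}|$ for all $T$.

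Taking $\alpha=\log n$ shows that, for all these kernels, the bound on $d_{\rm M}$ in theorem 1(a) has the best possible order when $D>1$. At a fixed probability level theorem 5 leaves a gap of at most $(\log n)^{1/2}$, since $\epsilon_n\le(\log n)^{1/2}\epsilon_n(1)$.

*Remark 2.* HMW left the expected error of the selected estimator open, and suggested that $2k$ derivatives of $f$ are essential for their criterion. Theorem 1(b) bounds the expected error, and theorem 3 shows that $k$ derivatives suffice.

*Remark 3.* The least favourable densities depend on $n$, so the lower bounds do not conflict with faster rates at a fixed smooth density. The threshold (2) is chosen for its rate, and we have not calibrated it for small samples.

## 5. PROOFS

Write $q,\delta,\epsilon$ for $q_n,\delta_n,\epsilon_n$. Positive constants $c$ and $C$ may change from line to line. They never depend on $f$, $h$ or $n$, and $n$ is taken larger than such a constant.

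Let $\phi$ be the characteristic function of $f$ and $\phi_n$ its empirical version. Put $\xi_j(t)=\exp(itX_j)-\phi(t)$ and $\xi=\phi_n-\phi$. Write $\kappa_h(t)=\kappa(ht)$, and similarly for other functions. Use the inner product

$$\langle u,v\rangle=(2\pi)^{-1}\int t^{2k}u(t)\overline{v(t)}\,dt,$$

with norm $\|\cdot\|$. It is real for all the functions below. Then $d_{\rm I}(h)=\|\kappa_h\phi_n-\phi\|^2$. With $R=\int(K^{(k)})^2$, define

$$B(h)=\|(1-\kappa_h)\phi\|^2,\qquad V(h)=\|\kappa_h\|^2/n=R/(nh^p),\qquad A=B+V.$$

Condition (6) makes $K^{(k)}$ integrable, and gives

$$1-\kappa(s)\geq c\min(s^2,1),\qquad|\kappa'(s)|\le C,\qquad|s^k\kappa(s)|\le C.\tag{7}$$

Hence $N(\tau)^2\le\tau^{-2}\int s^{4k}\kappa^4\le C\tau^{-2}$. Since also $N(1/2)>0$,

$$c(q\alpha)^{1/2}\le\epsilon_n(\alpha)\le C(q\alpha)^{1/4},\qquad1\le\alpha\le\log n.\tag{8}$$

The function $\ell$ lies between 0 and $\kappa$, and equals $\kappa$ where $|\kappa|\geq2\epsilon$. The only other properties of $\ell$ and $L$ that we use are

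$$\int L^2\le C\epsilon^2/\delta^2,\qquad\sup|s^{2k}\ell(s)|+\sup|L|\le C/\epsilon,\tag{9}$$

$$|zL(z)|+|zL'(z)|\le n^C.\tag{10}$$

Here (9) follows from $\delta N(\epsilon)\le\epsilon$ and $|\ell|\le\kappa^2/\epsilon$. For (10), integrate by parts, noting that $\ell$ is Lipschitz with constant $C$ and vanishes for $|s|>C/\epsilon$.

Finally, let $W(z)=\int K^{(k)}(x)K^{(k)}(x+z)\,dx$. Its Fourier transform $s^{2k}\kappa^2$ is bounded and integrable. Also $|W(z)|\le C/|z|$, by (6) and the Cauchy–Schwarz inequality.

### 5.1. *Upper Bounds*

Because $k\geq1$, the Cauchy–Schwarz inequality shows that $\phi$ is integrable. Rescaling the data and $h$ together multiplies $d_{\rm I}$, $d_{\rm M}$, $A$ and TCV by a common factor. We may therefore assume that

$$\int|\phi|=2\pi,\qquad\text{and hence}\qquad f\le1.$$

Theorems 1–3 follow from four lemmas. The first is a uniform version of a lower bound on the bias used by Stone (1984).

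*Lemma 1.* For all $h>0$,

$$B(h)\geq c\min(h,1)^4,\qquad A(h)\geq cq^4,\qquad hV(h)\le CqA(h),$$

$$\|\phi\|^2\le2nA(h),\qquad|d_{\rm M}(h)-A(h)|\le CqA(h).$$

*Lemma 2.* Let $H$ be a non-random set of at most $n^\rho$ positive numbers. There is a random variable $Z$ such that, with probability at least $1-n^{-D}$, for all $h\in H$,

$$|d_{\rm I}(h)-A(h)|\le C\delta A(h),\tag{11}$$

$$|{\rm TCV}(h)-Z-A(h)|\le C\epsilon A(h).\tag{12}$$

*Lemma 3.* Given $D$, let $a$ be a sufficiently large constant. For a suitable $Z$, with probability at least $1-n^{-D}$, (11) holds for all $h\in(0,\infty]$ and (12) holds for all $h\in[n^{-a},\infty]$. Also $A(h)\geq(1-C/n)A(\infty)$ for $h<n^{-a}$.

*Lemma 4.* A minimizer $\hat h$ exists almost surely, and $P(\hat h\le h)\le(n^{C_1}h)^{2p+1}$ for all $h>0$, where $C_1$ depends only on $K$ and $k$.

*Proof of theorem 1.* Take $a$ large. By lemmas 3 and 4, outside an event of probability at most $2n^{-D}$, we have $\hat h\geq n^{-a}$ and

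$$(1-C\epsilon)A(\hat h)\le{\rm TCV}(\hat h)-Z\le(1+C\epsilon)\inf_{h\geq n^{-a}}A(h).$$

The last assertion of lemma 3 then gives $A(\hat h)\le(1+C\epsilon)\inf A$. Since $D$ is arbitrary, part (a) follows from (11), lemma 1 and $\delta\le C\epsilon$.

For part (b), note that $d_{\rm I}(\hat h)\le2\|\phi\|^2+2R\hat h^{-p}$. Lemmas 1 and 4 give $E\{d_{\rm I}(\hat h)/\inf A\}^2\le n^{C_2}$, with $C_2$ independent of $D$. Take $D=C_2+2$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2n^{-1}\inf A$ to $E\,d_{\rm I}(\hat h)$. Off that event, $d_{\rm I}(\hat h)\le(1+C\epsilon)\inf d_{\rm M}$. ∎

*Proof of theorem 2.* By the preceding proof, (11) and the Borel–Cantelli lemma, $A(\hat h)/\inf A\to1$ and $A(h^*)/\inf A\to1$ almost surely. As $\inf A\to0$, lemma 1 shows that both bandwidths tend to 0. So $A$ may be replaced by $A_0(h)=b_fh^\gamma+V(h)$. If $h_n$ minimizes $A_0$, then

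$$A_0(uh_n)/A_0(h_n)=(pu^\gamma+\gamma u^{-p})/(p+\gamma),$$

which tends to 1 only if $u\to1$. ∎

*Proof of theorem 3.* The pair $\ell=\kappa$, $L=(-1)^kK^{(2k)}$ satisfies (9). The proofs of lemmas 1 and 2 do not use (10), and these two lemmas give part (a). In part (b), (10) holds as well, so all four lemmas apply. ∎

*Proof of lemma 1.* We have $\int_{|t|>1}|\phi|\geq2\pi-2$, so $\int_{|t|>1}t^{2k}|\phi|^2\geq c$ by the Cauchy–Schwarz inequality. With (7), this proves the first bound.

For $h\le q$, we have $V(h)\geq Rq^4$ and $hV(h)\le qV(h)$. For $h\geq q$, we have $B(h)\geq cq^4$ and $hV(h)\le Rq^5$. This proves the second and third bounds. The fourth follows from $\|\phi\|\le B(h)^{1/2}+\|\kappa_h\|$.

Finally, $\bigl||\xi_j|^2-1\bigr|\le3|\phi|$ and $t^{2k}\kappa_h(t)^2\le Ch^{-2k}$. Therefore

$$\bigl|n^{-1}\|\kappa_h\xi_j\|^2-V(h)\bigr|\le ChV(h)\le CqA(h).\tag{13}$$

The last bound follows, because $d_{\rm M}(h)=B(h)+n^{-1}E\|\kappa_h\xi_1\|^2$. ∎

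*Proof of lemma 2.* Let $\alpha$ be a large multiple of $\log n$. Each bound below fails with probability at most $Ce^{-\alpha}$ and is used $O(n^\rho)$ times.

First consider linear terms. Let $u$ be real and even with $|u|\le|\kappa_h|$, and let $\chi$ satisfy $\chi(-t)=\overline{\chi(t)}$, both being non-random. Then $\langle u\xi,\chi\rangle$ is the centred sample mean of

$$\psi(x)=(2\pi)^{-1}\int t^{2k}u(t)\overline{\chi(t)}e^{itx}\,dt.$$

By (7) and $f\le1$,

$$E\psi(X_1)^2\le\int\psi^2\le CnhV(h)\|\chi\|^2,\qquad\sup\psi^2\le nV(h)\|\chi\|^2.$$

Bernstein's inequality and lemma 1 give

$$|\langle u\xi,\chi\rangle|\le C\bigl[\{\alpha hV(h)\}^{1/2}+\alpha\{V(h)/n\}^{1/2}\bigr]\|\chi\|\le C\delta A(h)^{1/2}\|\chi\|.\tag{14}$$

For quadratic terms we use the inequality of Giné *et al.* (2000), theorem 3.3, in its undecoupled form; see also Houdré and Reynaud-Bouret (2003). Let $\psi(x,y)$ be bounded and symmetric, with $E\psi(X_1,y)=0$ for all $y$. Put $v_1^2=\sup_yE\psi(X_1,y)^2$, and let $v_2$ be the norm of the integral operator with kernel $\psi$ on $L^2(f)$. Then, for a universal $C$, with probability at least $1-Ce^{-\alpha}$,

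$$\Bigl|\sum_{i\ne j}\psi(X_i,X_j)\Bigr|\le C\bigl(nv_1\alpha^{1/2}+nv_2\alpha+n^{1/2}v_1\alpha^{3/2}+\alpha^2\sup|\psi|\bigr).$$

For $G=W$ or $G=L$, with Fourier transform $\hat G$, let $\psi$ be $G\{(x-y)/h\}$ centred in both variables. Put

$$U_h(G)=\{n(n-1)h^p\}^{-1}\sum_{i\neq j}\psi(X_i,X_j).$$

Centring is an orthogonal projection and $f\le1$. Hence $v_1^2\le4h\int G^2$, $v_2\le h\sup|\hat G|$ and $\sup|\psi|\le4\sup|G|$. Lemma 1 gives $hV\le CqA$ and $h^{1/2}V\le Cq^{1/2}A$, so

$$|U_h(G)|\le CA(h)\Bigl\{\delta\Bigl(\int G^2\Bigr)^{1/2}+\delta^2(\sup|\hat G|+\sup|G|)\Bigr\}.$$

By (8) and (9),

$$|U_h(W)|\le C\delta A(h),\qquad|U_h(L)|\le C\epsilon A(h).\tag{15}$$

Inequality (11) now follows from (13)–(15) and the identity

$$d_{\rm I}(h)=B(h)-2\langle\kappa_h\xi,(1-\kappa_h)\phi\rangle+n^{-2}\sum_j\|\kappa_h\xi_j\|^2+(1-n^{-1})U_h(W).$$

For (12), put $\lambda=2\ell-\kappa$. The Hoeffding decomposition of the sum in (1), with Parseval's formula, gives

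$${\rm TCV}(h)-d_{\rm I}(h)+\|\phi\|^2=2\langle(\kappa_h-\ell_h)\phi,\phi\rangle-2\langle\lambda_h\xi,\phi\rangle-2U_h(L).$$

Wherever $\ell\ne\kappa$ we have $|\kappa|\le2\epsilon\le\frac12$. Thus

$$|\kappa-\ell|\le8\epsilon(1-\kappa)^2,\qquad|\lambda|\le|\kappa|,\qquad|1-\lambda|\le3(1-\kappa).$$

The first term on the right of the decomposition is therefore at most $16\epsilon B(h)$ in absolute value. Let $h_0$ minimize $A$ over $H$, and write

$$\langle(\lambda_h-\kappa_{h_0})\xi,\phi\rangle=\langle\lambda_h\xi,(1-\kappa_{h_0})\phi\rangle-\langle\kappa_{h_0}\xi,(1-\lambda_h)\phi\rangle.$$

By (14), each term is bounded by $C\delta\{A(h)A(h_0)\}^{1/2}\le C\delta A(h)$. This proves (12), with $Z=-\|\phi\|^2-2\langle\kappa_{h_0}\xi,\phi\rangle$. ∎

*Proof of lemma 3.* Let $1\le r\le1+\theta\le2$. Splitting the integral at $|s|=T=\theta^{-1/(2k+3)}$ gives, for some $\eta'\in(0,1)$,

$$\int s^{2k}\{\kappa(rs)-\kappa(s)\}^2ds\le C(\theta^2T^{2k+3}+T^{-\eta})\le C\theta^{2\eta'}.$$

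Each of $d_{\rm I}(h)^{1/2}$, $B(h)^{1/2}$ and $\|\kappa_h\phi_n\|$ is at most $C\{nA(h)\}^{1/2}$. When $h$ is replaced by $rh$, each changes by at most

$$\|\kappa_{rh}-\kappa_h\|\le C\theta^{\eta'}\{nA(h)\}^{1/2}.$$

By (9) and (10), $h^{-p}L(z/h)$ changes by at most $n^C\theta A(h)$, uniformly in $z$. So, if $\theta$ is a sufficiently large negative power of $n$, then $d_{\rm I}$, $A$ and TCV all change by at most $A(h)/n$. Lemma 2, applied to a geometric grid, now gives (11) and (12) on $[n^{-a},n]$.

For $h\geq n$ we have $\|\kappa_h\|\le Cn^{-3/2}$, while $\|\phi\|\geq c$. Thus $d_{\rm I}(h)$ and $A(h)$ equal $\|\phi\|^2\{1+O(1/n)\}$, and ${\rm TCV}(h)=O(n^{-2})$ by (9). The bounds at $h=n$ therefore extend to $[n,\infty]$.

For $h<n^{-a}$, put $r=n^{-a/2}$, where $a\geq4$. Since $f\le1$, Markov's inequality shows that, outside an event of probability at most $3n^4r$,

$$\min_{i\ne j}|X_i-X_j|>r,\qquad\max_i\int_{|x-X_i|\le r}f^{(k)}(x)^2\,dx\le n^{-3}\|\phi\|^2.$$

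The first inequality and the decay of $W$ give $\|\kappa_h\phi_n\|^2=V(h)\{1+O(nr)\}$. Splitting the contribution of each $X_i$ at distance $r$, and using (6), the second gives

$$\Bigl|\int\hat f_h^{(k)}f^{(k)}\Bigr|\le Ch^{-p/2}\|\phi\|(n^{-3/2}+h/r)\le Cn^{-1}V(h)^{1/2}\|\phi\|.$$

Hence $d_{\rm I}(h)=\{V(h)+\|\phi\|^2\}\{1+O(1/n)\}$ for all $h<n^{-a}$. The same expansion holds for $A(h)$, because $\|\kappa_h\phi\|^2\le CnhV(h)$. Since $A(\infty)=\|\phi\|^2$, the lemma follows. ∎

*Proof of lemma 4.* With $G=(1-n^{-1})W-2L$,

$$h^p\,{\rm TCV}(h)=R/n+\{n(n-1)\}^{-1}\sum_{i\ne j}G\{(X_i-X_j)/h\},$$

where $|G|\le C/\epsilon$ and $|G(z)|\le n^C/|z|$. So TCV is continuous on $(0,\infty]$, and tends to infinity as $h\to0$ when the observations are distinct. A minimizer therefore exists.

We have ${\rm TCV}(\hat h)\le{\rm TCV}(\infty)=0$. If $\hat h\le h$, it follows that at least $cn\epsilon$ pairs of observations lie within distance $r=n^Ch$.

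Call an index $i$ close if $|X_i-X_j|\le r$ for some $j<i$, and put $J=2p+1$. Observations whose indices are not close are more than $r$ apart. So, if fewer than $J$ indices are close, at most $J^2+2J$ pairs lie within distance $r$. As $n\epsilon\to\infty$, at least $J$ indices must be close. Given the earlier observations, each index is close with probability at most $2nr$. Thus $P(\hat h\le h)\le(2n^2r)^J$. ∎

### 5.2. *Lower Bounds*

From now on $\int x^4K<\infty$. From Section 5.1 we need only the bounds on $d_{\rm I}/A$ and $d_{\rm M}/A$, which do not depend on the scaling of $f$.

Let $w$ be the density with characteristic function $\hat w(t)=(1-2|t|)_+$. Put $\omega=(1-\kappa)^2$ and $b_0=\frac14(\int x^2K)^2\int(w^{(k+2)})^2$. For a finite measure $\nu$ on $(0,\infty)$, define

$$\Psi_\nu(u)=b_0u^4+Ru^{-p}+\int\omega(us)\,\nu(ds),\qquad\Psi_\nu(\infty)=\infty.$$

Let $u_0$ minimize $\Psi_0$. Say that a density has *profile* $\nu$ if, for all $u\in(0,\infty]$ and $q^{3/4}\le\Delta\le1$,

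$$\Psi_\nu(u)\geq\min\Psi_\nu+\Delta\quad\text{implies}\quad d_{\rm M}(qu)\geq(1+c\Delta)\inf d_{\rm M}.$$

Theorems 4 and 5 rest on two further lemmas. The first uses the familiar device of mixing over random signs; compare Bickel and Ritov (1988), Hall and Marron (1991) and Ingster and Suslina (2003).

*Lemma 5.* Let $\nu_0$ have bounded total mass and be supported on a fixed finite set. There are a constant $c_0>0$ and a density $f_0\in\mathcal F_k$, with profile $\nu_0$ and sample distribution $P_0$, for which the following holds. Suppose that $g\geq0$ vanishes outside $(0,1/q]$ and that

$$\int g\le1,\qquad g(s)\le c_0s^{2k},\qquad\int g(s)^2s^{-4k}\,ds\le c_0q\alpha.\tag{16}$$

Then there is a finite family of densities in $\mathcal F_k$, each with profile $\nu_0+g$, whose average sample distribution $\bar P$ satisfies $\bar P(E)^2\le e^\alpha P_0(E)$ for every event $E$.

The second lemma supplies an error curve with a very flat minimum. This is the source of the logarithm in theorem 4.

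*Lemma 6.* Let $K$ be as in theorem 4 and let $m\geq2$ be an integer. There is a finitely supported measure $\nu_0$ such that $u_0$ is a global minimizer of $\Psi_{\nu_0}$, and

$$\Psi_{\nu_0}(u)-\Psi_{\nu_0}(u_0)=O\{(u-u_0)^{2m}\},\qquad u\to u_0.$$

*Proof of theorem 4.* Take $\nu_0$ from lemma 6, with $m>\beta$. Put $T=\delta^{-2/(4k+1)}$, so that $T^{-\beta}\asymp\epsilon$. Let $J=\lfloor T^{1/4}\rfloor$ and $v_i=u_0+3iT^{-3/4}$ for $1\le i\le J$. Then

$$\Psi_{\nu_0}(v_i)-\min\Psi_{\nu_0}=O(T^{-m})=o(\epsilon).$$

Define

$$g_i(s)=c_1T^{-1-\beta}s^\beta\{1+\cos(v_is-\beta\pi/2)\},\qquad T\le s\le2T,$$

and $g_i=0$ elsewhere. Then $\int g_i\le Cc_1$, $g_i\le Cc_1/T$ and $\int g_i^2s^{-4k}\le Cc_1^2q\log n$. Since $\log J\asymp\log n$, a small fixed $c_1$ gives (16) with $\alpha=\frac12\log J$.

By (4), uniformly in $i$ and for $u$ in compact subsets of $(0,\infty)$,

$$\int\{\omega(us)-1\}g_i(s)\,ds=-c_1b(uT)^{-\beta}\Bigl[\int_1^2\cos\{T(u-v_i)y\}\,dy+o(1)\Bigr].$$

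The inner integral is 1 at $u=v_i$, and is $O(T^{-1/4})$ when $|u-v_i|>T^{-3/4}$. Hence

$$\Psi_{\nu_0+g_i}(u)\geq\Psi_{\nu_0+g_i}(v_i)+c\epsilon\qquad\text{whenever }|u-v_i|>T^{-3/4}.$$

For $u$ outside a large compact set, this follows directly from the growth of $\Psi_0$.

The events $E_i=\{|\tilde h/q-v_i|\le T^{-3/4}\}$ are disjoint, so $P_0(E_i)\le1/J$ for some $i$. By lemma 5, some density with profile $\nu_0+g_i$ gives $E_i$ probability at most $J^{-1/4}\le n^{-c}$. Off $E_i$, we have $d_{\rm M}(\tilde h)\geq(1+c\epsilon)\inf d_{\rm M}$.

By lemmas 1 and 3, $\sup_h|d_{\rm I}(h)/d_{\rm M}(h)-1|\le C\delta$ with probability at least $1-1/n$. Here $\delta=o(\epsilon)$, which proves part (a). Restricting the expectation to the same event gives

$$E\,d_{\rm I}(\tilde h)/\inf d_{\rm M}\geq(1-C\delta)\{1-n^{-1}+c\epsilon(1-n^{-1}-n^{-c})\},$$

which proves part (b). ∎

*Proof of theorem 5.* We first construct a profile with two separated minima. Choose $z_0>0$ with $\kappa(z_0)=\frac12$. By hypothesis there is a $z_1>z_0$ with $\kappa(z_1)<t/4$, where $t=\frac12(z_0/z_1)^p$. Then $\omega(z_1)>1-t/2$. So, for $z_2$ large and some $r>1$, both $G=\omega$ and $G(z)=z^{-p}$ satisfy

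$$tG(z_0)+(1-t)G(z_2)<\min_{z_1\le z\le rz_1}G(z).$$

For $s_0$ large the same is true of $G(z)=\Psi_0(z/s_0)$, and $u_1=z_1/s_0$ satisfies $ru_1<u_0$.

Let $\nu_0$ be an atom of mass $M\geq0$ at $s_0$. By the last display, $\Psi_{\nu_0}\geq\min\Psi_{\nu_0}+c$ on $[u_1,ru_1]$, whatever the value of $M$. The difference

$$\Gamma(M)=\min_{u\le u_1}\Psi_{\nu_0}(u)-\min_{u\geq ru_1}\Psi_{\nu_0}(u)$$

is continuous, and is positive at $M=0$. It is negative at some $M_1$, because $\omega(0)=0$ while $\omega$ is bounded away from 0 on $[z_1,\infty)$. For $M\le M_1$, let $v$ attain the first minimum. Then $c\le v\le u_1$.

Next put $\tau=\epsilon_n(\alpha)$ and $d=(q\alpha)^{1/2}$. We have $dN(\tau)\le\tau$, whereas for $\tau'<\tau$

$$\tau'^2<d^2N(\tau')^2\le Cd^2\int s^{4k}(\kappa-\tau')_+^2.$$

Letting $\tau'\uparrow\tau$ shows that $N(\tau)^2$ and $\int s^{4k}(\kappa-\tau)_+^2$ both have order $\tau^2/d^2$. Define

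$$Q=\{(1-\tau)^2-\omega\}_+=(\kappa-\tau)_+(2-\kappa-\tau),\qquad g(s)=c_1d^2\tau^{-1}s^{4k}Q(vs),\quad s>0.$$

Then $\Lambda=\int_0^\infty s^{4k}Q(vs)^2ds\asymp\tau^2/d^2$. Also $Q\le2\kappa^2/\tau$, and $Q$ vanishes unless $\kappa>\tau$. Together with (7) and (8), these facts show that $g$ vanishes beyond $1/q$ and satisfies (16) for a small fixed $c_1$.

Where $g(s)>0$, we have $\omega(us)-\omega(vs)\geq Q(vs)-Q(us)$. For $u\geq rv$, the Cauchy–Schwarz inequality and a change of variable therefore give

$$\int\{\omega(us)-\omega(vs)\}g(s)\,ds\geq c_1d^2\tau^{-1}\Lambda(1-r^{-2k-1/2})\geq2c_2\tau,$$

with $c_2$ independent of $M\le M_1$.

Now choose $M$ so that $\Gamma(M)=c_2\tau$. Then $\Psi_{\nu_0}$ exceeds its minimum by at least $c_2\tau$ for $u<ru_1$, and $\Psi_{\nu_0+g}$ does so for $u\geq ru_1$. Let $E=\{\tilde h/q<ru_1\}$. By lemma 5, either $P_0(E)\geq e^{-\alpha}/4$ or $\bar P(E)\le\frac12$. In the first case $f_0$ has the required property. In the second, some member of the family has it. ∎

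*Proof of lemma 5.* Divide $(0,\infty)$ into cells $I_j=((j-1)q,jq]$. Set $g$ to 0 on the cells containing atoms of $\nu_0$. By (16), this changes $\Psi_{\nu_0+g}$ by $O(q)$. With $\nu=\nu_0+g$, define $\theta_j\geq0$ by

$$\theta_j^2\,(2\pi)^{-1}\int(j+t)^{2k}\hat w(t)^2\,dt=q^4\nu(I_j).$$

Then $n\theta_j^2\le Cq^{-1}\int_{I_j}s^{-2k}\nu(ds)$. On atom cells this is $O(1/q)$. Over the other cells, (16) gives

$$\max n\theta_j^2\le Cc_0,\qquad n^2\sum\theta_j^4\le Cc_0\alpha.\tag{17}$$

There are $O(q^{-2})$ non-zero coefficients, so the sum of all the $\theta_j$ is $O(q^{-2}n^{-1/2})=o(1)$.

The functions $e_j(x)=2^{1/2}\cos(jx)$ are centred and orthonormal in $L^2(w)$, because $\hat w$ vanishes at the non-zero integers. Put

$$f_\sigma=w\Bigl(1+\sum_j\sigma_j\theta_je_j\Bigr),$$

with $\sigma_j=1$ on atom cells and $\sigma_j=\pm1$ elsewhere. Let $f_0$ retain only the atom cells. These are densities in $\mathcal F_k$, and $f_0\geq w/2$.

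The integer translates of $\hat w$ do not overlap. So, for every $\sigma$,

$$B(h)=B_w(h)+\sum_j\frac{\theta_j^2}{2\pi}\int(j+t)^{2k}\omega\{h(j+t)\}\hat w(t)^2\,dt,$$

where $B_w$ is the integrated squared bias for $w$. Now $B_w(h)=b_0h^4+O(h^6)$, $\omega$ is Lipschitz, and $d_{\rm M}=A\{1+O(q)\}$. Hence

$$q^{-4}d_{\rm M}(qu)=\Psi_\nu(u)+O(q),$$

uniformly on compact subsets of $(0,\infty)$. Since $B_w(h)\geq c\min(h,1)^4$ by (7), we also have $d_{\rm M}(qu)\geq2\inf d_{\rm M}$ outside a fixed compact set. Thus $f_\sigma$ has the stated profile, and so has $f_0$.

For two sign sequences, $\int f_\sigma f_{\sigma'}/f_0=1+\sigma^{\rm T}S\sigma'$. Here the indices run over the cells without atoms, and $S_{ij}=\theta_i\theta_j\int e_ie_jw^2/f_0$. As $0\le S\le2\,{\rm diag}(\theta_j^2)$, a small $c_0$ in (17) makes the eigenvalues $\lambda_j$ of $S$ satisfy $n^2\lambda_j^2\le\frac12$ and $n^2\sum\lambda_j^2\le\alpha$.

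Take the signs independent and uniform. Since $\cosh y\le\exp(y^2/2)$, replacing each sign sequence in turn by standard normal variables gives

$$\int\Bigl(\frac{d\bar P}{dP_0}\Bigr)^2dP_0\le E\exp(n\sigma^{\rm T}S\sigma')\le\prod_j(1-n^2\lambda_j^2)^{-1/2}\le e^\alpha.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of lemma 6.* For small $\zeta>0$, write $u=u_0(1+\zeta y)$ and

$$F_\nu(y)=\zeta^{-2}\{\Psi_\nu(u)-\Psi_\nu(u_0)\}.$$

Limits below are as $\zeta\to0$, and are locally uniform together with all derivatives. We have $F_0(y)\to b_1y^2$ for some $b_1>0$. Also $F_0(y)\geq cy^2$ for all $u>0$, and $F_0(y)\geq c\zeta^{-2}u^{-p}$ for $u\le u_0/2$.

Given an integer $j\geq1$ and a phase $\varphi$, choose $z=j/\zeta+O(1)$ with $z-\beta\pi/2\equiv\varphi$ modulo $2\pi$. By (4), an atom of mass $\zeta^2z^\beta/(2b)$ at $z/u_0$ adds to $F_\nu$ a term which tends to $\cos\varphi-\cos(jy+\varphi)$. This term is bounded in absolute value by $C(1+u^{-\beta})$, where $\beta<p$.

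Consequently, for each trigonometric polynomial $\Phi$ with $\Phi(0)=0$, there are finitely supported measures $\nu$, depending on $\zeta$, with $F_\nu(y)\to b_1y^2+\Phi(y)$. For small $\zeta$, these functions $F_\nu$ are positive outside a fixed bounded interval.

The power series of $\arcsin^2$ gives $y^2=\sum_{j\geq1}a_j\sin^{2j}(y/2)$ for $|y|\le\pi$, with every $a_j>0$. Put

$$\Phi_*(y)=-b_1\sum_{j<m}a_j\sin^{2j}(y/2).$$

The function $F=b_1y^2+\Phi_*$ is positive for $y\neq0$ and has a zero of order exactly $2m$ at 0. So, for some $y_0>0$,

$$F^{(2m)}(y)>0\ \text{ for }|y|\le y_0,\qquad F(y)>0\ \text{ for }|y|\geq y_0.\tag{18}$$

Polynomials in $\sin y$ without constant term can have arbitrary derivatives of orders $1,\dots,2m-1$ at 0. We can therefore choose small perturbations $\Phi_1,\dots,\Phi_{2m}$ of $\Phi_*$ such that each $b_1y^2+\Phi_i$ satisfies (18), and the vectors of these $2m-1$ derivatives form a simplex with 0 in its interior.

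For a sufficiently small fixed $\zeta$, the corresponding functions $F_{\nu_i}$ have the same two properties. Since $F_\nu$ is affine in $\nu$, some convex combination $\nu_0$ of the $\nu_i$ makes all $2m-1$ derivatives vanish, and $F_{\nu_0}$ still satisfies (18). Taylor's theorem then gives $F_{\nu_0}\geq0$ everywhere and $F_{\nu_0}(y)=O(y^{2m})$ as $y\to0$. ∎
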